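\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}

\title{Monotonicity Rules Out Parity in Stacks of S4D and Mamba Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{khavari2025parity} showed that no finite-precision stack of S4D and Mamba layers solves parity, even with skip connections and learnable initial states. Their proof unrolls the recurrence for each kind of layer and studies the growth of the resulting sums. We give a proof of about ten lines with no sums, no asymptotics and no case distinction. Subtracting states that lie one period apart shows that each real coordinate moves monotonically from period to period, so its rounding eventually stops changing. The original proof takes the S4D eigenvalues to have rational angles, and so does this one. Adding a pigeonhole argument to the same subtraction removes that hypothesis and allows arbitrary time-invariant transition matrices.
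\end{abstract}

\section{Introduction}

State space models (SSMs) owe their efficiency to a recurrence that is linear in the state, and the same linearity limits what they can track. Parity is the basic test. A two-state automaton solves it, yet in finite precision it defeats both Mamba, whose transitions are non-negative, and S4D, whose transitions ignore the input~\citep{sarrof2024expressive}.

Each of these models has the feature that the other lacks. \citet{khavari2025parity} proved that stacking them nevertheless does not help. They run the model on a periodic input and compute the state of each layer in closed form. Our aim is to show that the state need not be computed. It is enough to know the direction in which it moves, and one subtraction gives that direction for both kinds of layer.

We make two contributions:
\begin{enumerate}
\item We give a short, self-contained proof of their theorem under the same hypotheses (Theorem~\ref{thm:main}).
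\item As a supplement, we remove the hypothesis of rational angles and the diagonality of the time-invariant layers (Theorem~\ref{thm:general}). The first proof does not depend on this one.
\end{enumerate}

\section{Background}\label{sec:background}

An SSM layer starts from an arbitrary state $h_0\in\CC^N$ and maps inputs $x_t$ to outputs $y_t$ by
\begin{equation}\label{eq:ssm}
h_t=A(x_t)h_{t-1}+B(x_t),\qquad y_t=\sigma([h_t],x_t).
\end{equation}
Here $B$ and $\sigma$ are arbitrary functions and $[\,\cdot\,]$ denotes rounding. The \emph{real coordinates} of a state are the real and imaginary parts of its entries.

\paragraph{S4D} A layer is \emph{time-invariant} if $A(x)$ is a constant complex matrix. It is an S4D layer~\citep{gu2022s4d} if this matrix is also diagonal. It has \emph{rational angles} if each diagonal entry is $re^{2\pi i\theta}$ with $r\ge0$ and $\theta\in\mathbb{Q}$. \citet[Appendix~B]{khavari2025parity} take every S4D layer to be of this form.

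\paragraph{Mamba} In a Mamba layer~\citep{gu2024mamba}, $A(x)$ is diagonal with non-negative real entries, which may depend on $x$ in any way. In neither kind of layer do we bound the size of the entries.

\paragraph{Finite precision} Rounding is any non-decreasing map from $\R$ to a finite set $\D\subset\R$, applied to each real coordinate. Saturating fixed-point and floating-point rounding are examples. Equation~\eqref{eq:ssm} makes explicit the convention in the proofs of \citet[Appendices~A and~B]{khavari2025parity}: the recurrence is evaluated by exact algebra, and the resulting state is rounded and saturates when out of range. Appendix~\ref{app:rounding} treats rounding inside the recurrence. It is harmless in Mamba layers, but in S4D layers it would make the theorem false.

\paragraph{Stacks and skip connections} A model is a finite stack of layers, the first of which reads the input bits. Its answer is a function of the last layer's output at the final position. We may assume that every layer outputs the pair
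\[
y_t=(x_t,[h_t]).
\]
Each layer then sees the current bit and the rounded states of all lower layers. Any embedding, output map $\sigma$ or skip connection is a function of these, so it can be absorbed into the later maps $A$ and $B$ and into the answer. The model \emph{solves parity} if, on every non-empty bitstring, its answer is the number of ones modulo~$2$.

\section{Related Work}

\paragraph{Parity in mixed stacks} \citet{sarrof2024expressive} rule out parity for non-negative diagonal SSMs (their Theorem~2) and for time-invariant diagonal SSMs with rational angles (their Theorem~13). They leave irrational angles undecided. \citet{grazzi2024unlocking} extend the first result to non-diagonal matrices with non-negative eigenvalues. \citet{khavari2025parity} adapt the proof of the second to mixed stacks, and theirs is the only earlier proof of the mixed theorem that we know. Our proof of Theorem~\ref{thm:main} keeps the periodic input and the induction over layers from this line of work. It replaces the analysis of a layer, which is the bulk of their argument.

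\paragraph{Monotonicity} The closest argument to ours is Lemma~2 of \citet{alsmann2026temporal}. They observe that on a constant input each coordinate of a non-negative diagonal layer is monotone, and hence eventually constant in fixed precision. The same intuition appears in Figure~2 of \citet{grazzi2024unlocking}. A constant input cannot defeat a mixed stack, because an S4D layer can count positions modulo~$2$. We recover monotonicity by comparing states a full period apart.

\paragraph{The role of rounding} \citet{nowak2026algebraic} show by algebraic methods that non-negative diagonal SSMs fail on parity in floating-point arithmetic but solve it over unsigned integers. \citet{petty2026hierarchy} show that rounding inside the recurrence lets Gated DeltaNet with non-negative eigenvalues count modulo~$2$. Our example in Appendix~\ref{app:rounding} is in the same spirit.

\section{Theory}

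We first record the one identity that we need. We then prove the theorem of \citet{khavari2025parity}, and finally turn to irrational angles.

\subsection{The Gap Between Two Runs}

Let a layer read the same inputs $x_1,\dots,x_m$ from two states $h_0$ and $h_0'$. When we subtract the two recurrences, $B$ cancels at every step, leaving
\begin{equation}\label{eq:gap}
h'_m-h_m=A(x_m)\cdots A(x_1)\,(h'_0-h_0).
\end{equation}

\subsection{S4D and Mamba Together Cannot Solve Parity}

\begin{theorem}[Theorem~4.4 of \citealp{khavari2025parity}]\label{thm:main}
No finite-precision stack of Mamba layers and S4D layers with rational angles solves parity, whatever its skip connections and initial states.
\end{theorem}

\begin{proof}
Let $W\ge1$ be a common denominator of the angles $\theta$. Then in every layer, any product of $W$ transition matrices is diagonal and non-negative. Feed the model the block $10^{W-1}$ over and over.

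Suppose that the input of a layer is eventually $W$-periodic, say $x_{t+W}=x_t$ for all $t\ge t_0$. For such $t$ the layer reads the same inputs after $h_t$ as after $h_{t+W}$, so \eqref{eq:gap} gives
\[
h_{t+2W}-h_{t+W}=A(x_{t+W})\cdots A(x_{t+1})\,(h_{t+W}-h_t).
\]
Thus in each real coordinate of $h_t,h_{t+W},h_{t+2W},\dots$, every increment is a non-negative multiple of the one before. The coordinate is therefore monotone. Its rounding is monotone and lies in the finite set $\D$, so it is eventually constant. Taking $t=t_0,\dots,t_0+W-1$ shows that the output $(x_t,[h_t])$ is eventually $W$-periodic as well.

The input of the first layer is $W$-periodic, so by induction the answer of the model is eventually $W$-periodic. But the parity flips every $W$ steps.
\end{proof}

For comparison, the original proof unrolls the recurrence twice, once for S4D and once for Mamba. Each time it regroups a double sum by residue modulo $W$, factors out a geometric series, and sorts the terms into convergent, linearly divergent and exponentially divergent ones. None of these steps is needed above. Monotonicity also disposes of two points that an argument by convergence has to check: divergent terms may cancel, and a limit may lie on a rounding boundary.

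\subsection{Can Irrational Angles Help?}

Rational angles are a restriction, even for exactly representable eigenvalues such as $(3+4i)/8$.\footnote{Its phase $(3+4i)/5$ has minimal polynomial $z^2-\frac65z+1$. So it is not an algebraic integer, and hence not a root of unity.} For such an eigenvalue no period $W$ exists. The conclusion still holds, and the model now fails at a length that does not depend on its weights.

\begin{theorem}\label{thm:general}
Consider a finite-precision stack of $L$ layers of state dimension $N$, each of which is a Mamba layer or an arbitrary time-invariant layer, with any skip connections and initial states. There are two strings of equal length, differing in exactly one bit, on which it gives the same answer. Their length depends only on $L$, $N$ and $|\D|$. In particular, the model does not solve parity.
\end{theorem}

The idea is again to read signs from \eqref{eq:gap}. In either kind of layer, the direction in which an initial gap moves a later coordinate depends only on the elapsed time, and not on the inputs read meanwhile. Among many possible bit flips, the pigeonhole principle gives many that push every coordinate the same way. Making them one after another produces a monotone sequence. The full proof is in Appendix~\ref{app:general}.

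\section{Conclusion, Limitations, and Future Directions}

Stacks of S4D and Mamba layers fail on parity because a monotone sequence in a finite set cannot keep changing. This proves the theorem of \citet{khavari2025parity} without solving the recurrence, and it extends the theorem to all time-invariant layers. The failure length in Theorem~\ref{thm:general} grows extremely fast with depth, and we leave its true order open.

\paragraph{Limitations} The input-dependent layers must be diagonal, since non-negative eigenvalues alone do not preserve the signs of coordinates. Rounding must be monotone, which excludes wrap-around overflow. Its range must also be finite as long as $\sigma$ is arbitrary, because otherwise a layer could count the ones and $\sigma$ could reduce the count modulo~$2$~\citep{grazzi2024unlocking}.

\begin{thebibliography}{9}

\bibitem[Alsmann et~al.(2026)]{alsmann2026temporal}
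E.~Alsmann, L.~Noori, and M.~Lange.
On the expressiveness of state space models via temporal logics.
arXiv:2601.19467, 2026.

\bibitem[Grazzi et~al.(2025)]{grazzi2024unlocking}
R.~Grazzi, J.~Siems, A.~Zela, J.~K.~H. Franke, F.~Hutter, and M.~Pontil.
Unlocking state-tracking in linear RNNs through negative eigenvalues.
In \emph{ICLR}, 2025. arXiv:2411.12537.

\bibitem[Gu and Dao(2024)]{gu2024mamba}
A.~Gu and T.~Dao.
Mamba: Linear-time sequence modeling with selective state spaces.
In \emph{COLM}, 2024.

\bibitem[Gu et~al.(2022)]{gu2022s4d}
A.~Gu, A.~Gupta, K.~Goel, and C.~R\'e.
On the parameterization and initialization of diagonal state space models.
In \emph{NeurIPS}, 2022.

\bibitem[Khavari et~al.(2025)]{khavari2025parity}
B.~Khavari, M.~Shakerinava, J.~Khullar, J.~Huang, F.~Rivest, S.~Ravanbakhsh, and S.~Chandar.
Parity requires unified input dependence and negative eigenvalues in SSMs.
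In \emph{ICML Workshop on Methods and Opportunities at Small Scale}, 2025. arXiv:2508.07395.

\bibitem[Nowak et~al.(2026)]{nowak2026algebraic}
F.~Nowak, R.~Cotterell, and R.~Boumasmoud.
An algebraic view of the expressivity of recurrent language models.
In \emph{ICML}, 2026. arXiv:2606.01765.

\bibitem[Petty et~al.(2026)]{petty2026hierarchy}
J.~Petty, W.~Merrill, and A.~Sabharwal.
A fine-grained hierarchy and benchmark for state tracking in language models.
arXiv:2611.03094, 2026.

\bibitem[Sarrof et~al.(2024)]{sarrof2024expressive}
Y.~Sarrof, Y.~Veitsman, and M.~Hahn.
The expressive capacity of state space models: A formal language perspective.
In \emph{NeurIPS}, 2024. arXiv:2405.17394.

\bibitem[Shelah(1988)]{shelah1988}
S.~Shelah.
Primitive recursive bounds for van der Waerden numbers.
\emph{Journal of the American Mathematical Society}, 1(3):683--697, 1988.

\end{thebibliography}

\appendix

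\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

For a non-empty string $w$, let $x^\ell(w)$ and $h^\ell(w)$ be the input and the state of layer $\ell$ at the last position of $w$. Thus $x^1(w)$ is the last bit, $x^{\ell+1}(w)=(x^\ell(w),[h^\ell(w)])$, and the answer is a function of $x^{L+1}(w)$.

\begin{definition}
Two strings $u,u'$ are \emph{$(\ell,M)$-twins} if they have equal length, differ in exactly one bit, and satisfy $x^\ell(uw)=x^\ell(u'w)$ for every string $w$ with $1\le|w|\le M$.
\end{definition}

\begin{lemma}\label{lem:twins}
For $1\le\ell\le L+1$ and $M\ge1$ there is a number $T(\ell,M)$, otherwise depending only on $N$ and $|\D|$, such that every string $u$ has two extensions by $T(\ell,M)$ bits that are $(\ell,M)$-twins.
\end{lemma}

The theorem follows by taking $\ell=L+1$, $M=1$ and $u$ empty, and appending a $0$ to both twins. In the proof we choose block lengths in one direction and indistinguishable blocks in the other. This device is familiar from the proof of the Hales--Jewett theorem by \citet{shelah1988}.

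\begin{proof}[Proof of Lemma~\ref{lem:twins}]
For $\ell=1$ take $u0$ and $u1$. Assume the lemma for some $\ell\le L$ and all $M$. Fix $M$ and write $h=h^\ell$. A \emph{probe} is a pair $(j,w)$, where $j$ indexes a real coordinate and $1\le|w|\le M$. Its value on a string $z$ is $h(zw)_j$. Let $K$ be the number of probes, and put $n=2^KK|\D|$.

\textbf{Step 1: Choose $n$ flips that the lower layers miss.} For $i=n,\dots,1$ in turn, set
\[
R_i=T_{i+1}+\dots+T_n,\qquad T_i=T(\ell,R_i+M),
\]
where $R_n=0$. Let $T(\ell+1,M)=T_1+\dots+T_n$. Given $u$, put $u_0=u$. For $i=1,\dots,n$ in turn, the induction hypothesis gives blocks $\alpha_i,\beta_i$ of length $T_i$ such that
\[
u_i=u_{i-1}\alpha_i\quad\text{and}\quad u_i'=u_{i-1}\beta_i
\]
are $(\ell,R_i+M)$-twins.

\textbf{Step 2: Each flip moves each probe in a fixed direction.} Let $|v|=R_i$ and let $(j,w)$ be a probe. While the model reads $vw$, layer $\ell$ receives the same inputs after $u_i$ as after $u_i'$. By \eqref{eq:gap},
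\[
h(u_i'vw)-h(u_ivw)=P\Delta_i,\qquad \Delta_i=h(u_i')-h(u_i),
\]
where $P$ is diagonal and non-negative in a Mamba layer, and $P=A^{R_i+|w|}$ in a time-invariant layer. Let $s_i(j,w)\in\{\pm1\}$ be the sign of the $j$th real coordinate of $\Delta_i$ in the first case and of $A^{R_i+|w|}\Delta_i$ in the second, counting zero as positive. This sign does not depend on $v$, and
\begin{equation}\label{eq:sign}
s_i(j,w)\,\bigl(h(u_i'vw)_j-h(u_ivw)_j\bigr)\ge0\qquad\text{whenever }|v|=R_i.
\end{equation}

\textbf{Step 3: Some flip changes no rounded probe.} There are $2^K$ possible sign vectors $s_i$, so some $K|\D|$ indices $i$ share the same one. Start from $u\alpha_1\cdots\alpha_n$ and replace $\alpha_i$ by $\beta_i$ at these indices, one at a time, from right to left. Because of this order, each replacement turns a string $u_iv$ into $u_i'v$, with $|v|=R_i$. By \eqref{eq:sign}, the value of every probe is monotone along the replacements, so its rounding changes at most $|\D|-1$ times.

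There are $K|\D|>K(|\D|-1)$ replacements, so one of them, say from $u_iv$ to $u_i'v$, changes no rounded probe. That is, $[h(u_ivw)]=[h(u_i'vw)]$ for $1\le|w|\le M$. For these $w$ we also have $x^\ell(u_ivw)=x^\ell(u_i'vw)$ by Step~1. Hence $u_iv$ and $u_i'v$ are $(\ell+1,M)$-twins, and both extend $u$ by $T(\ell+1,M)$ bits.
\end{proof}

\section{Rounding Inside the Recurrence}\label{app:rounding}

Both theorems remain true if Mamba layers round after every step or after every operation. Each real coordinate is then updated by a non-decreasing map, such as $z\mapsto[[az]+b]$ with $a\ge0$. Two runs on the same inputs therefore keep their order in each coordinate, and this is all that either proof takes from \eqref{eq:gap} for a Mamba layer. For S4D layers no such extension is possible.

\begin{proposition}
If the recurrence is replaced by $h_t=[Ah_{t-1}+B(x_t)]$, then two S4D layers with rational angles can solve parity.
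\end{proposition}

\begin{proof}
Round to the nearest point of $\D=\{-1,0,1\}$. The first layer has $A=-1$, $B=0$ and $h_0=1$, so it supplies $(-1)^t$. The second layer has two complex entries, each with eigenvalue $1+i$ and initial value $1+i$. One is assigned the even positions and the other the odd positions.

Fix one entry $z_t$. Let $c_t$ be the input bit at its positions and $0$ elsewhere. Then $c_t$ is a function of the layer's input, and no two consecutive $c_t$ equal $1$. Let the additive term be $1+3i$ if $c_t=0$ and $-3-i$ if $c_t=1$. For $s=\pm1$ the transitions are
\begin{align*}
s+i&\xrightarrow{\;0\;}[s+(s+4)i]=s+i,\\
s+i&\xrightarrow{\;1\;}[(s-4)+si]=-1+si,\\
-1+si&\xrightarrow{\;0\;}[-s+(s+2)i]=-s+i.
\end{align*}
So $(-1)^{c_1+\dots+c_t}$ equals $\operatorname{Re}z_t$ when $c_t=0$ and $-\operatorname{Im}z_t$ when $c_t=1$. The product of these signs over the two entries determines the parity of the input.
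\end{proof}

\end{document}
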